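# The best convergence rate of supporting-plane methods with prescribed nonincreasing tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cutting methods that keep all cuts of the feasible set and construct the $k$-th cut from an $\varepsilon_k$-optimal solution of the current relaxed problem. The nonincreasing sequence $\{\varepsilon_k\}$ is given in advance. The objective is convex and Lipschitz, and the feasible set and its approximations lie between two concentric balls of fixed radii. We prove that the best dimension-free error after $K$ iterations is, up to absolute factors, the largest $\eta\le1$ with $\eta\sum_{k<K}\min(\varepsilon_k,\eta)\le1$. The lower bound covers randomized methods and already holds in dimension $O(\eta^{-2}+\ln^2K)$. In particular, with summable tolerances the worst-case error of every such method stays bounded away from zero for $\exp(c\sqrt n)$ iterations in large dimension $n$.

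## 1. Introduction

Zabotin, Shulgina and Yarullin [1] minimize a convex function over a convex set by a cutting method with two levels. The inner level approximates the epigraph, in the manner of Kelley [2], until it has minimized the objective over the current embedding set with an error of order $\varepsilon_k$. The outer level then adds one supporting plane of the feasible set, as in Veinott's method [3]. They prove convergence for every prescribed positive sequence $\varepsilon_k\to0$, but give no rate. We ask how fast this scheme can become if the inner level is replaced by the best procedure that meets the same tolerances.

The classical lower bounds do not answer this question. Nemirovski's exponential examples for Kelley's method [4, 5] rely on a bad choice among many exact solutions of the relaxed problem, one of which solves the original problem. The oracle bounds of [6, 7] allow the best choice, but they do not depend on the tolerances and give only the order $K^{-1/2}$. That order is attained by the methods of [8, 9], which obey no prescribed tolerances. The level method [8], like the column generation method [10], ties its tolerance to the observed gap.

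For nonincreasing tolerances we determine the best dimension-free rate up to absolute factors. For $\varepsilon_k=(k+1)^{-a}$ it is as follows, with factors that may depend on $a$.

| Exponent | $0\le a\le 1/2$ | $1/2<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|---|
| Best error after $K$ iterations | $K^{-1/2}$ | $K^{a-1}$ | $1/\ln K$ | $1$ |

Thus the tolerances act like step sizes. A dimension-free rate of convergence exists exactly when their sum diverges. The main result is the lower bound of Section 4. The method of Section 3, an adaptation of the level method, shows that it is sharp.

## 2. Problem Settings

Let $B$ be the closed unit ball of the Euclidean space $R_n$. We consider the problem

$$f^*=\min\{f(x):x\in D\},\tag{1}$$

where $f$ is convex and 1-Lipschitz on $R_n$. The set $D$ and the initial embedding set $M_0$ are closed and convex, and

$$B\subset D\subset M_0\subset4B.\tag{2}$$

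The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Fix tolerances $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. At iteration $k=0,1,\dots$ an *admissible process* selects a point

$$x_k\in M_k,\qquad f(x_k)\le\varphi_k+\varepsilon_k,\qquad\text{where }\varphi_k=\min_{M_k}f.\tag{3}$$

If $x_k\in D$, then $\bar x_k=x_k$ and $M_{k+1}=M_k$. Otherwise $\bar x_k$ is the boundary point of $D$ on $[0,x_k]$, and

$$M_{k+1}=M_k\cap\{x:\langle a_k,x-\bar x_k\rangle\le0\},\tag{4}$$

where $a_k$ is a unit outer normal to $D$ at $\bar x_k$.

The point $\bar x_k$ and the normal are supplied by an *oracle*, a fixed function of $x_k$ that is part of the problem. A *method* is any rule, possibly randomized, that selects points satisfying (3). It knows $f$, $M_0$ and the tolerances, and it learns about $D$ only from the oracle's answers. We count iterations and do not restrict the work done between them.

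The errors after $K\ge1$ iterations are

$$E_K^+=\min_{k<K}f(\bar x_k)-f^*,\qquad E_K^-=f^*-\varphi_K.$$

Their sum $\Delta_K$ is the observable gap. The rate will be expressed by

$$\eta_K=\max\Big\{\eta\in(0,1]:\ \eta\sum_{k<K}\min(\varepsilon_k,\eta)\le1\Big\}.\tag{5}$$

Directly from (5), with $1/0=\infty$,

$$\min\Big\{1,\max\Big(\frac1{\sqrt K},\frac1{\sum_{k<K}\varepsilon_k}\Big)\Big\}\le\eta_K\le\max\Big(\frac1{\sqrt K},\frac1{K\varepsilon_{K-1}}\Big).\tag{6}$$

Multiplying all tolerances by $b\ge1$ replaces $\eta_K$ by a number in $[\eta_K/b,\eta_K]$.

The base points of [1], with the origin as the interior point of $D$, fit this description. There $x_k$ comes from a pair $(x_k,\sigma_k)$ that satisfies $\sigma_k\le\varphi_k$ and lies within distance $\varepsilon_k$ of the epigraph. Hence (3) holds with $\sqrt2\,\varepsilon_k$, however the epigraph cuts are discarded.

## 3. Minimization Method

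We first need a rule for choosing a central point of a convex set. The first estimate below is the projection argument of [8]. The second has the order obtained for unrestricted separation problems in [11]. We prove it with centres that belong to the set, as (3) requires. The potential is the Wills functional [12], and related potentials appear in [13].

**Lemma 1.** Let $0<\delta\le2$. There are an integer $Q=Q(\delta)\ge1$ and a choice of $u_\delta(L)\in L$, for nonempty closed convex $L\subset4B$, such that no chain $L_0\supset\dots\supset L_Q$ of these sets satisfies

$$\operatorname{dist}(u_\delta(L_i),L_{i+1})>\delta/4\quad\text{for all }i<Q.$$

Moreover, $Q\le C\delta^{-2}$, and $Q\le Cn\ln\frac2{n\delta^2}$ if $n\delta^2\le1$.

**Proof.** If $n\delta^2>1$, choose the point of least norm. Along a chain its squared norm grows by more than $\delta^2/16$ at each step, so $Q=\lceil256/\delta^2\rceil$ suffices.

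Let $n\delta^2\le1$. In this case the second estimate implies the first. Put $\sigma=\delta/16$ and

$$\Phi(L)=(2\pi\sigma^2)^{-n/2}\int\exp\Big(-\frac{\operatorname{dist}(x,L)^2}{2\sigma^2}\Big)dx\ge1.$$

Let $X$ have density proportional to the integrand, and let $Y$ be its projection onto $L$. The gradient of $\frac12\operatorname{dist}(\cdot,L)^2$ is 1-Lipschitz and equals $X-Y$ at $X$. Integration by parts therefore gives

$$\mathbb E(X-Y)=0,\qquad \mathbb E\langle v,X-Y\rangle^2\le\sigma^2\quad(\|v\|=1).$$

Define $u=u_\delta(L)=\mathbb EX=\mathbb EY\in L$.

Suppose that $L'\subset L$ and $\operatorname{dist}(u,L')>4\sigma$. Choose a unit vector $v$ with $\langle v,z-u\rangle<-4\sigma$ on $L'$. For a log-concave density, a half-space containing the mean has probability at least $1/e$ [14]. Together with Chebyshev's inequality, this shows that with probability at least $1/e-1/4>0.1$ we have both $\langle v,X-u\rangle\ge0$ and $\langle v,X-Y\rangle\le2\sigma$. On this event, every $z\in L'$ satisfies

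$$\|X-z\|^2\ge\|X-Y\|^2+\|Y-z\|^2\ge\|X-Y\|^2+4\sigma^2.$$

Consequently $\Phi(L')/\Phi(L)\le1-0.1(1-e^{-2})<0.92$.

Finally, $\operatorname{dist}(x,4B)^2\ge b\|x\|^2-32b$ for $0<b\le1/2$. Taking $b=n\sigma^2$ gives $\Phi(L_0)\le\Phi(4B)\le(n\sigma^2)^{-n/2}e^{16n}$, which bounds the length of a chain as required. ∎

The method starts with $k=0$, $\delta=2$ and repeats the following *round*.

1. Put $Q=Q(\delta)$, $\rho=\min(\varepsilon_{k+Q-1},\delta)$ and $\gamma=\varphi_k+\rho$.
2. Perform $Q$ iterations with this level $\gamma$. In each, form $L_k=\{x\in M_k:f(x)\le\gamma\}$. Take $x_k=u_\delta(L_k)$ if $L_k\ne\emptyset$, and a minimizer of $f$ on $M_k$ otherwise. Call the oracle, form $M_{k+1}$ and increase $k$ by one.
3. If $\Delta_k\le2\delta$, halve $\delta$.

Condition (3) holds because $\varphi_k$ does not decrease and $\varepsilon_k$ does not increase.

**Theorem 1.** For every problem (1), (2), every nonincreasing sequence of tolerances and every $K\ge1$, this method gives $\Delta_K\le C\eta_K$. Moreover, for $0<\eta\le1$ it gives $\Delta_K\le\eta$ whenever

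$$K\ge C\Big(\frac{\sqrt n}{\varepsilon_{K-1}}+n\ln^2\frac2\eta\Big).\tag{7}$$

**Proof.** If $x_i\notin D$, write $x_i=b\bar x_i$ with $b>1$. By (2), $\langle a_i,\bar x_i\rangle\ge1$, so $\langle a_i,x_i-\bar x_i\rangle\ge b-1\ge\|x_i-\bar x_i\|/4$. Hence in all cases

$$f(\bar x_i)\le f(x_i)+4\operatorname{dist}(x_i,M_{i+1}).\tag{8}$$

Consider a round starting at $k$. If $\varphi_{k+Q}\le\gamma$, then $L_k,\dots,L_{k+Q}$ are nonempty. By Lemma 1 and (8), some iteration of the round has $f(\bar x_i)\le\gamma+\delta\le\varphi_k+2\delta$, so $\delta$ is halved. Thus a round that does not halve $\delta$ raises $\varphi$ by more than its number $\rho$.

Call the set of iterations with a given $\delta$ a *phase*. At its start $f^*-\varphi_k\le4\delta$, and after each of its iterations the gap is at most $4\delta$. Therefore the numbers $\rho$ of its non-halving rounds sum to at most $4\delta$. In each round of the phase except the first, $\min(\varepsilon_i,\delta)$ is at most the number $\rho$ of the preceding round. It follows that

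$$\sum_{i\in\text{phase }\delta}\min(\varepsilon_i,\delta)\le5\delta Q(\delta).\tag{9}$$

Let iteration $K-1$ belong to the phase $\delta_*$, so that $\Delta_K\le4\delta_*$. The first assertion is clear if $\eta_K=1$ or $\delta_*<\eta_K$. Otherwise equality holds in the constraint in (5), and summing (9) over the phases gives

$$\frac1{\eta_K}=\sum_{i<K}\min(\varepsilon_i,\eta_K)\le\sum_{\delta\ge\delta_*}5\delta Q(\delta)\le\frac C{\delta_*}.$$

For the second assertion, (9) shows that the phase $\delta$ contains at most $5Q(\delta)(1+\delta/\varepsilon_{K-1})$ of the first $K$ iterations. If $\Delta_K>\eta$, then $\delta_*>\eta/4$. Lemma 1 gives $\sum_\delta\delta Q(\delta)\le C\sqrt n$ and $\sum_{\delta>\eta/4}Q(\delta)\le Cn\ln^2(2/\eta)$, where $\delta$ runs over $2,1,1/2,\dots$. This contradicts (7) if its constant is large enough. ∎

## 4. Lower Bound

We construct a problem that forces the process through a sequence of stages. Each stage takes more than $m$ cuts, yet raises $\varphi_k$ only by an amount matched to the current tolerance, while the errors remain of order $m^{-1/2}$. To fit many stages into a small dimension we use a binary counter, in the spirit of Klee and Minty [15]. Its vectors and multipliers must be bounded independently of the number of stages. The next two lemmas provide this.

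We use the standard fact that there are $N$ unit vectors $z_i$ in dimension $O(\ln N)$ with

$$1\le\|z_i-z_j\|^2\le4\qquad(i\ne j).\tag{10}$$

Indeed, by Hoeffding's inequality, normalized random sign vectors satisfy (10) with positive probability.

**Lemma 2.** Let $d\ge1$ be an integer and $W=512d+1$. There are vectors $e_i,e_i^*$, $0\le i<2^d$, of norm at most $C$ and in dimension $O(d)$, such that $\langle e_i^*,e_i\rangle=1$ and $-4\le\langle e_i^*,e_j\rangle\le0$ for $i\ne j$. Moreover, $\langle e_i^*,e_j\rangle=0$ if $0<|i-j|\le W$.

**Proof.** Put $b(i)=\lfloor i/W\rfloor$ and take unit vectors $z_b$, $-1\le b\le2^d$, satisfying (10). We work in an orthogonal sum $R_{3W}\oplus Z_0\oplus Z_1\oplus Z_2$.

The first component of both $e_i$ and $e_i^*$ is the basis vector numbered $i\bmod3W$. The only other nonzero component of $e_i$ is $(1,z_{b(i)})$, placed in $Z_{b(i)\bmod3}$. For each $b\in\{b(i)-1,b(i),b(i)+1\}$, the vector $e_i^*$ has the component $(-2,2z_b)$ in $Z_{b\bmod3}$. Then

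$$\langle e_i^*,e_j\rangle=\mathbf 1[i\equiv j\bmod3W]-\|z_b-z_{b(j)}\|^2,$$

where $b$ is the one of those three numbers that is congruent to $b(j)$ modulo 3.

If $|b(i)-b(j)|\le1$, as is the case when $|i-j|\le W$, then $b=b(j)$ and $|i-j|<2W$. The product is then $\mathbf 1[i=j]$. Otherwise it lies in $[-4,0]$ by (10). ∎

**Lemma 3.** Let $N\ge4$, and let $g_1\ge\dots\ge g_N\ge1/(8N)$ be integer powers of two with sum less than 1. Put $t_j=g_1+\dots+g_{j-1}$. There are vectors $p_j,q_j$, $1\le j\le N$, of norm at most $C$ and in dimension $O(\ln^2N)$, whose products $A_{jl}=\langle q_j,p_l\rangle$ satisfy

$$A_{jj}=1,\qquad -4\le A_{jl}\le\tfrac14\quad(l\ne j),\qquad A_{jl}\le0\quad(l>j).\tag{11}$$

Furthermore, for every $j$ there are $\lambda_i\ge0$, $i<j$, with sum at most 32, such that

$$t_l+\sum_{i<j}\lambda_iA_{il}\ge t_j+\tfrac12|t_l-t_j|\qquad(1\le l\le N).\tag{12}$$

**Proof.** A dyadic interval of depth $d$ and index $i$ is $[i2^{-d},(i+1)2^{-d})\subset[0,1)$. For $1\le d\le\log_2(8N)$, attach to each such interval $J$ the vectors $e_J,e_J^*$ of Lemma 2, using orthogonal spaces for different depths. The total dimension is $O(\ln^2N)$.

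The interval $I_j=[t_j,t_{j+1})$ is dyadic, since $t_j$ is a multiple of $g_j$. Let $J_j\supset I_j$ be the largest dyadic interval with right endpoint $t_{j+1}$. Its depth is positive because $t_{j+1}<1$. Define

$$q_j=e^*_{J_j},\qquad p_l=e_{J_l}+\sum_{J\supset I_l,\ J\ne J_l}\frac{e_J}{4\operatorname{depth}(J)},$$

where the sum is over intervals of positive depth. The norms are bounded because $\sum d^{-2}<\infty$.

Let $J_j$ have depth $d$. If $I_l\subset J_j$, then $l\le j$, and $A_{jl}$ equals 1 for $l=j$ and $1/(4d)$ for $l<j$. Otherwise $A_{jl}\in[-4,0]$. This proves (11).

Now fix $j$. The binary expansion of $t_j$ splits $[0,t_j)$ into dyadic intervals of distinct depths. Each such interval $J$ is the left half of a dyadic interval whose right half contains $t_j$. No $I_l$ contains $J$ strictly, since it would then have $t_j$ in its interior. So $J$ is a union of intervals $I_l$, and $J=J_i$ for some $i<j$. Give this index the multiplier $\lambda_i=16d2^{-d}$, where $d$ is the depth of $J$. Set the other multipliers to zero. Their sum is at most 32.

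Fix $l$ and put $\rho=|t_l-t_j|$. Suppose that $\lambda_iA_{il}<0$ and that $J_i$ has depth $d$. By Lemma 2, the index of the depth-$d$ interval containing $t_l$ differs from that of $J_i$ by at least $512d+2$. Since $t_j$ lies in the right neighbour of $J_i$, we get $\rho\ge512d2^{-d}$. If $d_0$ is the least such depth, the negative terms in (12) have total absolute value at most

$$64\sum_{d\ge d_0}d2^{-d}\le256\,d_02^{-d_0}\le\rho/2.$$

This proves (12) for $l\ge j$.

If $l<j$, then $I_l$ lies in one of the chosen intervals $J_i$, say of depth $d$, and $\rho\le2\cdot2^{-d}$. That interval contributes $\lambda_iA_{il}\ge4\cdot2^{-d}\ge2\rho$. The left side of (12) is therefore at least $t_j-\rho+2\rho-\rho/2$. ∎

We now describe the problem. Fix an integer $m\ge1$, the data of Lemma 3, and unit vectors $z_1,\dots,z_N$ satisfying (10). Consider variables

$$\xi=(\xi_0,\tau,p,z,y,w),$$

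where $\xi_0,\tau$ are scalars, $p$ and $z$ lie in the spaces of the $p_l$ and $z_l$, $y\in R_{2m}$ and $w\in R_{4m}$.

For each $l\le N$ define two finite sets $V_l'$ and $V_l''$. In both, $\xi_0=1$, $p=p_l$, $z=z_l$, and $w$ ranges over $\{-1,1\}^{4m}$. The remaining coordinates are as follows.

- In $V_l'$ we have $64\tau=t_l$, and $y$ ranges over the 0–1 vectors with exactly $m$ ones.
- In $V_l''$ we have $64\tau=t_l+g_l/256$ and $y=0$.

Put $V_l=V_l'\cup V_l''$ and $V=\bigcup_lV_l$. For $\theta\in\{-1,1\}^{4m}$, let $\mathcal L$ consist of the linear form $\xi_0/2$ and all the forms

$$\alpha_j=\langle q_j,p\rangle,\qquad \beta_{jr}=4y_r-8(\xi_0-\langle z_j,z\rangle),\qquad \pi_r=5(\xi_0+\theta_rw_r).$$

On $V_l$ we have

$$\alpha_j=A_{jl},\qquad\beta_{jr}=4y_r-4\|z_j-z_l\|^2,\qquad\pi_r\in\{0,10\}.\tag{13}$$

The cut given by $\alpha_j$ will end stage $j$, and the forms $\beta_{jr}$ will delay it. The forms $\pi_r$ will absorb the first $m$ iterations, whose tolerances may be large.

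Equip the space of vectors $\xi$ with the Euclidean norm whose square is

$$c_0\big(\xi_0^2+\tau^2+\|p\|^2+\|z\|^2+(\|y\|^2+\|w\|^2)/m\big),$$

where the absolute constant $c_0$ puts $V$ in the unit ball. The forms in $\mathcal L\cup\{\tau,5\xi_0\}$ then have norms at most $C\sqrt m$. Choose an absolute constant $c_1\le1/300$ so that

$$\mu=c_1/\sqrt m$$

satisfies $\mu\|\ell\|\le1/300$ for each of these forms $\ell$.

Add one orthogonal coordinate $s$ and write $x=(\xi,s)$. The dimension is $6m+O(\ln^2N)$, and any larger dimension is obtained by adding unused coordinates to $\xi$. Take a polytope $P$ with $B\subset P\subset2B$ and define

$$h(x)=\frac{3-s}{\mu},\qquad F(x)=h(x)+\tau,\qquad f=\frac\mu2F,$$

$$M_0=\operatorname{conv}\big(P\cup(V\times\{3\})\big),\qquad D=\{x\in M_0:\ell(\xi)\le h(x)\ \text{for all }\ell\in\mathcal L\}.$$

The function $f$ is affine and 1-Lipschitz, and (2) holds. Only $D$ depends on $\theta$.

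Each $x\in M_0$ can be written as $(1-\nu)(\xi',3)+\nu u$ with $\xi'\in\operatorname{conv}V$, $u\in P$ and $\nu\in[0,1]$. Then $\nu\le\mu h(x)$ and $\|\xi-\xi'\|\le3\nu$. Hence, for $\ell\in\mathcal L\cup\{\tau,5\xi_0\}$,

$$|\ell(\xi)-\ell(\xi')|\le h(x)/100,\qquad F(x)\ge0.99h(x)+\tau(\xi')\ge0.99h(x)\ge0.\tag{14}$$

All constraints from $\mathcal L$ have the form $s+\mu\ell(\xi)\le3$. If $x\in M_0\setminus D$, then $\bar x$ is interior to $M_0$, and the constraints active at $\bar x$ are exactly those with the largest value $\ell(\xi)$. This is an instance of the relation between supporting planes and gauges described in [16]. Our oracle returns one of these constraints, which we call *the cut $\ell$*.

To resolve ties, scan the indices $r$ in order of nonincreasing $|w_r|$, taking equal values in order of index. Stop at the first $r$ with $\theta_rw_r\ge0$. If there is such an $r$, call $x$ *screened* and give $\pi_r$ priority. Resolve other ties in a fixed order.

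**Lemma 4.** We have $0.49\le\min_DF\le0.52$. If $x\in M_0$ satisfies $h(x)\ge1$ or $\max_{\mathcal L}\ell(\xi)\ge0.9$, then $F(\bar x)\ge0.88$.

**Proof.** On $D$, the constraint $\xi_0/2\le h$ and (14) give $h\ge1/2-h/100$. Hence $F\ge0.99/2.02>0.49$.

Let $\xi'$ be the mean of the vectors with $w=-\theta$ in $V_1'',\dots,V_4''$. By (11) and (13), all forms of $\mathcal L$ are at most $1/2$ at $\xi'$. The point $(1-\mu/6)(\xi',3)$ has $h=1/2$. It therefore lies in $D$, and it has $F\le1/2+1/64<0.52$.

For the last assertion write $\bar x=bx$ with $0<b\le1$, and suppose that $h(\bar x)<0.89$. Then $bs>3-\mu$, so $b>0.99$ and $h(x)\le h(\bar x)<1$. Feasibility of $\bar x$ now gives $h(\bar x)\ge0.9b>0.89$, a contradiction. Thus $F(\bar x)\ge0.99\cdot0.89>0.88$. ∎

The next lemma is the classical hidden-sign argument of [6, 7], adapted to our oracle.

**Lemma 5.** A screened point $x\in M_0$ has $F(\bar x)\ge0.88$ and produces either no cut or a cut $\pi_r$. If $\theta$ is uniformly random, then for every method the points $x_k$, $k<m$, are all screened with probability at least $1/2$.

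**Proof.** Let the scan stop at $r$. Then $\pi_r$ is the largest of the forms $\pi$ at $\xi$, and by (14)

$$\pi_r(\xi)\ge5\xi_0\ge5-h(x)/100.$$

Lemma 4 now gives $F(\bar x)\ge0.88$.

If $x\notin D$, then (13) and (14) give $h(x)<10+h(x)/100$, so $h(x)<11$. In that case $\pi_r(\xi)>4.89$, while every form other than the forms $\pi$ is below $4.11$. Thus a screened point is infeasible exactly when it violates the constraint $\pi_r$, and then that cut is returned. The answer depends only on $x$, $r$ and $\theta_r$.

Reveal the signs $\theta_r$ as the scans reach them, stopping after $m$ iterations or at the first point that is not screened. Given the past and the method's random choices, each newly revealed sign is uniform. It ends the current scan with probability at least $1/2$. So the expected number of revealed signs is at most $2m$. A point that is not screened requires all $4m$ signs to be revealed. Markov's inequality completes the proof. ∎

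Say that $M_k$ is *at stage $j$*, $1\le j\le N$, if its cuts consist of $\alpha_1,\dots,\alpha_{j-1}$, some cuts $\pi_r$, and some cuts $\beta_{ir}$ with $i\le j$.

**Lemma 6.** If $M_k$ is at stage $j$, then $\min_{M_k}F<1/64$. If in addition $\varepsilon_k\le2^{-23}\mu g_j$, then every point $x=(\xi,s)$ satisfying (3) has the following properties.

(a) $x\notin D$ and $\alpha_j(\xi)\ge0.9$. Every largest form at $\xi$ is $\alpha_j$, some $\beta_{jr}$, or some $\pi_r$.

(b) If $M_k$ has at most $m$ cuts $\beta_{jr}$, then $\alpha_j$ is not a largest form.

**Proof.** Take the vector of $V_j''$ with $w=-\theta$, together with $s=3$. By (11) and (13), this point satisfies all cuts of $M_k$. Hence $64\min_{M_k}F\le t_j+g_j/256<1$. Under the assumption on $\varepsilon_k$,

$$64F(x)\le t_j+\frac{g_j}{256}+\frac{g_j}{256^2}<1.\tag{15}$$

In particular $h(x)<0.02$, so each form changes by less than $0.01$ between $\xi$ and the vector $\xi'$ of (14).

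Write $\xi'$ as a convex combination of vectors of $V$. Let $\nu_1$ be the total weight outside $V_j$, and $\nu_2$ the weight on $V_j''$. Since $x\in M_k$, we have $\alpha_i(\xi')\le1.01h(x)$ for $i<j$. Also $|t_l-t_j|\ge g_j$ for $l\ne j$. With the multipliers of Lemma 3, inequalities (14) and (12) give

$$64F(x)\ge64\tau(\xi')+\sum_{i<j}\lambda_i\alpha_i(\xi')\ge t_j+\frac{\nu_1g_j}2+\frac{\nu_2g_j}{256}.\tag{16}$$

Comparison with (15) yields $\nu_1<1/64$. Therefore $\alpha_j(\xi')\ge1-5\nu_1>0.92$. For $i\ne j$ we have $\alpha_i(\xi')\le1/4+\nu_1$ and $\beta_{ir}(\xi')\le4\nu_1$. The form $\xi_0/2$ equals $1/2$ at $\xi'$. Passing to $\xi$ proves (a).

Under the assumption of (b), choose a vector of $V_j'$ with $w=-\theta$ and with $y_r=0$ for every cut $\beta_{jr}$ already made. Together with $s=3$ it lies in $M_k$. So the term $g_j/256$ can be deleted from (15), and (16) gives $\nu_2\le1/256$.

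The mean of $\beta_{jr}$ over $r$ equals 2 on $V_j'$, equals 0 on $V_j''$, and is at least $-16$ on the rest of $V$. At $\xi'$ it is thus at least $2-18\nu_1-2\nu_2>1.7$, whereas $\alpha_j(\xi')\le1$. This proves (b). ∎

We can now prove the main result.

**Theorem 2.** Let the tolerances be nonincreasing, let $K\ge2$, and let $n\ge C(\eta_K^{-2}+\ln^2K)$. For every method there is a problem (1), (2) in $R_n$, with affine $f$ and polytopes $D$ and $M_0$, on which

$$E_K^+\ge c\eta_K\quad\text{and}\quad E_K^-\ge c\eta_K$$

with probability at least $1/2$.

**Proof.** Write $\eta=\eta_K$. Tolerances with $k\ge K$ play no role, so set them to zero. Put

$$m=\big\lceil(2^{25}/(c_1\eta))^2\big\rceil,\qquad N=K+2,$$

and let $g_j$ be the least integer power of two with

$$g_j\ge\max\big(2^{23}\varepsilon_{jm}/\mu,\ 1/(8N)\big).$$

We have $\varepsilon_m\le\eta$, since otherwise (5) would give $(m+1)\eta^2\le1$. By monotonicity,

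$$m\sum_{j\ge1}\varepsilon_{jm}\le\sum_{k<K}\min(\varepsilon_k,\eta)\le\frac1\eta,\qquad\text{so}\qquad\sum_{j=1}^Ng_j\le\frac{2^{24}}{\mu m\eta}+\frac14\le\frac34.$$

The construction therefore applies. It has dimension $O(\eta^{-2}+\ln^2K)$, and $\mu\ge c\eta$.

By Lemma 5 and averaging, there is a fixed $\theta$ for which the first $\min(m,K)$ points are screened with probability at least $1/2$. Assume that this event occurs. Then $M_k$ is at stage 1 and has no cuts $\beta$ for $k\le\min(m,K)$.

We claim that for $m\le k\le K$ the set $M_k$ is at some stage $j$ with $k\ge jm+b$, where $b$ is the number of its cuts $\beta_{jr}$. This is true for $k=m$. If it is true for some $k<K$, then $\varepsilon_k\le\varepsilon_{jm}\le2^{-23}\mu g_j$, so Lemma 6 applies. A new cut $\pi_r$ or $\beta_{jr}$ preserves the claim. The only other possibility is the cut $\alpha_j$, which requires $b>m$. It leads to stage $j+1\le N$, with no cuts $\beta_{j+1,r}$ and with $k+1\ge(j+1)m$. The claim follows by induction.

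Lemmas 4–6 now give $F(\bar x_k)\ge0.88$ for all $k<K$, and $\min_{M_K}F<1/64$. Since $0.49\le\min_DF\le0.52$ and $f=\mu F/2$, both errors are at least $\mu/6$. ∎

When the tolerances have a small sum, even complete knowledge of $D$ and a free choice of normals do not help.

**Theorem 3.** Let the tolerances be nonincreasing, let $K\ge2$, $\sum_{k<K}\varepsilon_k\le c$ and $n\ge C\ln^2K$. There is a problem (1), (2) in $R_n$, with affine $f$ and polytopes $D$ and $M_0$, on which every admissible process has $E_K^+\ge c$ and $E_K^-\ge c$.

**Proof.** Take $m=1$, $N=K+2$, and omit the forms $\beta_{jr}$ and $\pi_r$ from $\mathcal L$. Define $g_j$ as in the preceding proof, with $\varepsilon_{j-1}$ in place of $\varepsilon_{jm}$. If $\sum_{k<K}\varepsilon_k\le2^{-25}c_1$, then $\sum g_j\le3/4$.

Lemma 4 and Lemma 6, apart from (b), hold with the same proofs. At stage $j$ the form $\alpha_j$ is now the only largest one, so the normal is unique. By induction $M_k$ is at stage $k+1$ for all $k\le K$, and both errors are at least $c_1/6$. ∎

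## 5. Consequences and Remarks

**The exact rate.** By Theorems 1 and 2, the least expected gap that a method can guarantee after $K\ge2$ iterations, over problems (1), (2) of all dimensions, lies between $c\eta_K$ and $C\eta_K$. By (5), it tends to zero if and only if $\sum\varepsilon_k=\infty$.

The table in Section 1 follows from (6). For $a=1$ one also inserts $\eta_K\ge K^{-1/2}$ into the sum in (5), which makes that sum at least $c\ln K$.

If $S=\sum\varepsilon_k<\infty$ and $n\ge C(1+S)^2$, then the worst-case errors of every method remain at least $c/(1+S)$ for $\exp(c\sqrt n)$ iterations.

**Dependence on the dimension.** Let $\varepsilon_k=(k+1)^{-a}$ with fixed $1/2<a<1$. As $n\to\infty$, the best method needs $\Theta(n^{1/(2-2a)})$ iterations to guarantee the gap $1/n$ in $R_n$. The upper bound follows from (7). For the lower bound, take $K$ to be a small multiple of $n^{1/(2-2a)}$. Then Theorem 2 applies and gives errors of order at least $n^{-1/2}$.

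**The method of [1] itself.** For affine $f$, every epigraph cut in [1] defines the epigraph exactly, and the latest cut is always retained. Hence $x_k$ minimizes $f$ on $M_k$ for all $k\ge1$. The process is admissible for the tolerances $8,0,0,\dots$, which have $\eta_K=1$.

For large $n$, Theorem 2 therefore gives a constant worst-case error for $\exp(c\sqrt n)$ base iterations. This holds for all tolerances, discarding rules and tie-breaking rules that use $D$ only through the oracle. Attaining the rate of Theorem 1 thus requires a different inner level, one that makes use of the slack in (3).

**A simple initial set.** Theorem 2 also holds with $M_0=4B$ if the objective may be piecewise linear. Construct $f$, $D$ and the initial polytope $M$ for the tolerances $5\varepsilon_k$. Let $\psi$ be the gauge of $M$, and put

$$\tilde f=\tfrac15\big(f+4\max(\psi-1,0)\big),\qquad\hat x=x/\max(1,\psi(x)).$$

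Then $\tilde f$ is convex and 1-Lipschitz, $\tilde f=f/5$ on $M$, and $f(\hat x)\le5\tilde f(x)$. If $x\ne\hat x\in D$, let the oracle return a fixed supporting plane of $M$ at $\hat x$. Otherwise let it answer as at $\hat x$.

Any method for $(\tilde f,D,4B)$ now yields a method for $(f,D,M)$, with points $\hat x_k$, sets $M_k\cap M$ and tolerances $5\varepsilon_k$. The errors of the latter are five times those of the former, so the lower bound transfers.

We have not determined the least dimension in which Theorem 2 holds, nor the exact rate for tolerances that are not monotone. For those, the lower bound applies with $\sup_{i\ge k}\varepsilon_i$ in place of $\varepsilon_k$.
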